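# Exponential-Time Completeness of the Limits of Two-Step Projection Methods for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized projection method of Hieu, Muu and Quy converges to a point described in advance by a bilevel variational inequality. We ask which solution is selected when there is no regularization. For the extragradient method with a fixed rational stepsize, run in exact arithmetic on a solvable monotone linear complementarity problem with rational data, we prove that approximating the limit to a fixed absolute error is EXPTIME-complete. Hardness holds for skew-symmetric matrices of one fixed size. The same is true of the projection and contraction method with a rational relaxation factor in $(1/2,2)$. Predicting these limits therefore takes exponential time, without any complexity assumption. We also construct one monotone matrix, with real algebraic entries, for which it is undecidable whether the extragradient method leads from a given rational point to the minimum-norm solution.

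**Keywords:** variational inequality, extragradient method, projection and contraction method, solution selection, computational complexity.

**AMS Subject Classification:** 65K15; 90C33; 68Q17.

## 1 Introduction

Consider a nonempty closed convex set $\Omega\subset\mathbb R^N$ and a monotone, $L$-Lipschitz operator $\mathcal A$ on $\mathbb R^N$. We denote by $VI(\mathcal A,\Omega)$ the set of solutions of the problem

$$\text{find } u^*\in\Omega \text{ with } \langle \mathcal Au^*,u-u^*\rangle\ge0\quad\text{for all } u\in\Omega. \tag{VIP}$$

For $\Omega=\mathbb R^N_+$ and $\mathcal Au=Mu+q$, this is the monotone linear complementarity problem (LCP). Its skew-symmetric case contains linear programming.

The extragradient method of Korpelevich [13] makes a prediction and a correction,

$$v_n=P_\Omega(u_n-\lambda\mathcal Au_n),\qquad u_{n+1}=P_\Omega(u_n-\lambda\mathcal Av_n), \tag{1.1}$$

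where $P_\Omega$ is the metric projection and $0<\lambda<1/L$. The projection and contraction method [2, 9, 19] gives the correction its own stepsize,

$$u_{n+1}=P_\Omega(u_n-\gamma\rho_n\lambda\mathcal Av_n),\qquad \rho_n=\frac{\langle u_n-v_n,d_n\rangle}{\|d_n\|^2}, \tag{1.2}$$

where $d_n=u_n-v_n-\lambda(\mathcal Au_n-\mathcal Av_n)$ and $0<\gamma<2$. Both methods converge if a solution exists, and (1.1) converges linearly on a solvable monotone LCP [20]. These theorems do not say which solution is reached.

Hieu, Muu and Quy [10] combined the two stepsizes of (1.2) with a half-space projection and a vanishing term $\alpha_n\mathcal F$, where $\mathcal F$ is strongly monotone. Their iterates converge to the unique point of $VI(\mathcal F,VI(\mathcal A,\Omega))$. This raises the question whether (1.1) and (1.2) already obey some comparable selection rule.

Sometimes they do. For an affine operator without constraints, the limit is the solution nearest to $u_0$. Related methods select a Bregman projection in certain games with interior equilibria [15]. In the opposite direction, examples in [4] restrict the regularizers that can explain the behavior of gradient methods on convex problems.

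The closest earlier results concern the cost of predicting an algorithm. PSPACE-hardness is known for the Lemke–Howson and homotopy methods [6], for the simplex method with Dantzig's rule [5], and for online gradient descent [3]. Turing machines can be simulated by general piecewise affine maps [11, 16, 18] and by replicator dynamics in general games [1]. None of these results applies to (1.1) on a monotone problem, where the distance to every solution is nonincreasing.

In this paper, we fix a rational stepsize $\lambda$ and an arbitrarily small bound $\theta\in(0,1)$ on $\lambda\|M\|$, and prove the following.

1. Deciding whether a coordinate of the limit of (1.1) is $0$ or at least $1$ is EXPTIME-complete on solvable monotone LCPs with rational data. Hardness holds for skew-symmetric matrices of a fixed size, depending on $\theta$. There, every deterministic algorithm needs more than $2^{c\ell}$ steps on infinitely many inputs, where $\ell$ is the input length. The same holds for (1.2) with rational $\gamma\in(1/2,2)$.
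2. No affine strongly monotone upper-level operator that is computable in polynomial time describes these limits.
3. For one fixed monotone matrix with real algebraic entries, on a polyhedral cone, it is undecidable whether (1.1) converges from a given rational point to the minimum-norm solution.

These statements concern exact arithmetic and absolute errors, with both projections taken onto $\Omega$. We do not treat the half-space variants.

The proof uses the fact that the two projections can have different active sets. A coordinate that vanishes in the predictions but is positive in the corrections collects information without acting back on its source. This allows small differences to be amplified. A related phenomenon, the failure of cocoercivity of the extragradient update for nonlinear operators, was found in [7]. The proximal point method admits no such amplification, and its limit can be approximated in polynomial space.

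Section 2 collects standard tools. Section 3 contains the construction and the main theorems. Section 4 applies the results to linear programs and compares them with the proximal point method.

## 2 Preliminaries

We write $y_+$ for the componentwise positive part and $\mathbf 1$ for a vector of ones. Rational data are written in binary.

**Definition 1.** A matrix $M$ is *monotone* if $\langle Mu,u\rangle\ge0$ for all $u$. The class EXPTIME consists of the languages decidable in time $2^{\mathrm{poly}(\ell)}$ on inputs of length $\ell$. Hardness refers to polynomial-time many-one reductions.

The first lemma combines Hoffman's error bound with the usual size estimates of linear programming; see [17, Chapter 10].

**Lemma 1.** *There is a bound $H=2^{\mathrm{poly}(\ell)}$ with the following properties for every rational system of linear inequalities of length at most $\ell$. If the system is solvable, it has a solution of norm at most $H$. If a point violates each inequality by at most $\Delta\le1/H$, then the system has a solution within distance $H\Delta$ of that point.*

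The next lemma follows by taking the disjoint union of a padded complete language and a language given by the time hierarchy theorem [8].

**Lemma 2.** *Some EXPTIME-complete language is decidable in time $2^{O(\ell)}$, but not in time $O(2^\ell)$.*

We use one-tape Turing machines with symbols $0,1$ and blank symbol $0$. There is one accepting state, and a halting configuration is its own successor. The following encoding is a variant of those in [11, 16, 18].

**Lemma 3.** *The configurations of a Turing machine can be encoded by the points of a bounded set $X\subset\mathbb Q^m$, with code length linear in the length of the configuration, so that:*

(i) *the first coordinate $x^{(1)}$ is $1$ for accepting codes and $0$ for all other codes;*

(ii) *there are finitely many rational matrices $F_j$ and vectors $\phi_j$ with*
$$|\langle\phi_j,x\rangle|\ge\|F_jx\|_\infty+1\quad\text{for all } j \text{ and all } x\in X;$$

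(iii) *for each $x\in X$, exactly one $j$ has $\langle\phi_j,x\rangle>0$, and the code of the successor is $x'=F_jx$.*

*Proof.* Encode the state by a unit vector, listing the accepting state first. The sum of these coordinates supplies the constant $1$. Append $x_R=\sum_{i\ge0}s_i10^{-i}$, where $s_0,s_1,\dots$ are the symbols from the head to the right. Append the analogous number $x_L$, read leftwards from the left neighbor of the head.

An index $j$ specifies a state and the leading digits $s,s'$ of $x_R,x_L$. If the machine writes $t$, a right or a left move sends $(x_R,x_L)$ to
$$\big(10(x_R-s),\ t+x_L/10\big)\quad\text{or}\quad\big(s'+(x_R-s+t)/10,\ 10(x_L-s')\big),$$
respectively. Together with the change of state, this defines $F_j$. For halting states, take $F_j=I$.

Add the coordinate of the specified state to
$$sx_R+(1-s)(1-x_R)+s'x_L+(1-s')(1-x_L)-5/2 .$$
Each of $x_R,x_L$ is within $1/9$ of its leading digit. The result is therefore at least $5/18$ if $j$ matches $x$, and at most $-5/18$ otherwise. A large multiple of this linear form defines $\phi_j$. □

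## 3 Limits of two-step projection methods

Let $\mathcal Au=Mu+q$ be monotone, and assume that $VI(\mathcal A,\Omega)\neq\emptyset$.

**Algorithm 1. [Two-step projection method]**

**Initialization:** Take $u_0\in\Omega$ and a rational $\lambda>0$ with $\lambda\|M\|\le\theta<1$.

**Iterative steps:** Compute
$$v_n=P_\Omega(u_n-\lambda\mathcal Au_n),\qquad u_{n+1}=P_\Omega(u_n-\tau_n\lambda\mathcal Av_n),$$
using one of the following rules throughout:

- (R1) $\tau_n=1$;
- (R2) $\tau_n=\gamma\min\{\beta,\rho_n\}$, where $\gamma\in(0,2)$ is rational, $\beta$ is a positive rational or $+\infty$, and $\rho_n=1$ if $u_n=v_n$.

Rule (R1) gives (1.1). Rule (R2) gives (1.2) for $\beta=+\infty$, and the capped stepsize of [10] for finite $\beta$.

Set $\tau=1$ under (R1) and $\tau=\gamma\min\{\beta,1\}$ under (R2). **We assume that $\tau>1/2$**, and put $h=1/\tau\in(1/2,2)$. The parameters $\lambda,\theta,\gamma,\beta$ are fixed and are not part of the input. In the proofs we replace $\mathcal A$ by $\lambda\mathcal A$, so that $\lambda=1$, and write $e_n=u_n-v_n$.

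Part (i) of the next lemma is standard [2, 10, 13].

**Lemma 4.** (i) *There is $c_0>0$, depending only on the parameters, such that every solution $u^*$ satisfies*
$$\|u_{n+1}-u^*\|^2\le\|u_n-u^*\|^2-c_0\|e_n\|^2,\qquad\|v_n-u^*\|\le2\|u_n-u^*\|. \tag{3.1}$$
*The iterates converge to a solution $u_\infty$, and $\|u_n-u_\infty\|\le2\operatorname{dist}(u_n,VI(\mathcal A,\Omega))$.*

(ii) *If $M$ is skew-symmetric, then $\tau/2\le\tau_n\le\tau$. If also $e_n\ne0$, then $\tau-\tau_n\le2\|Me_n\|^2/\|e_n\|^2$.*

*Proof.* Monotonicity and the definition of $v_n$ give
$$\langle\mathcal Av_n,u_{n+1}-u^*\rangle\ge\langle\mathcal Av_n,u_{n+1}-v_n\rangle\ge\langle d_n,u_{n+1}-v_n\rangle .$$
By the projection inequality for $u_{n+1}$,
$$\begin{aligned}\|u_{n+1}-u^*\|^2-\|u_n-u^*\|^2&\le-\|u_{n+1}-u_n\|^2-2\tau_n\langle d_n,u_{n+1}-v_n\rangle\\&\le\tau_n^2\|d_n\|^2-2\tau_n\langle d_n,e_n\rangle .\end{aligned}$$
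Under (R1), the last expression equals $\|Me_n\|^2-\|e_n\|^2$. Under (R2), it is at most $-\tau_n(2-\gamma)(1-\theta)\|e_n\|^2$, and $\rho_n\ge(1-\theta)/(1+\theta)^2$. This proves the first inequality in (3.1). The second follows from $u^*=P_\Omega(u^*-\mathcal Au^*)$. Since $e_n\to0$, every cluster point is a solution, and (3.1) gives the rest of (i).

For skew-symmetric $M$, we have $\rho_n=\|e_n\|^2/(\|e_n\|^2+\|Me_n\|^2)$, which gives (ii). □

**Lemma 5.** *For $\Omega=\mathbb R^N_+$ and rational data $(M,q,u_0)$ of length $\ell$, the limit can be computed with error at most $2^{-k}$ in time $2^{\mathrm{poly}(\ell,k)}$.*

*Proof.* The solution set is a union of polyhedra. Each is given by $u\ge0$, $\mathcal Au\ge0$ and, for every $i$, one of the equations $u^{(i)}=0$ or $(\mathcal Au)^{(i)}=0$. Let $H$ be the bound of Lemma 1 for these systems, and set $\Delta=2^{-k-3}/H$.

We have $e_n=\min\{u_n,\mathcal Au_n\}$. If $\|e_n\|\le3\Delta$, then $u_n$ violates one of the systems by at most $3\Delta$. Lemmas 1 and 4 then give $\|u_n-u_\infty\|\le6H\Delta$.

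By (3.1), the first index $n_0$ with $\|e_{n_0}\|\le\Delta$ is at most $2^{\mathrm{poly}(\ell,k)}$. The residual is a $3$-Lipschitz function of $u$, and $\rho_n$ is a smooth function of the nonzero residual, homogeneous of degree zero. Hence, for $n<n_0$, the iteration map is $2^{\mathrm{poly}(\ell,k)}$-Lipschitz on the ball of radius $\Delta/10$ about $u_n$.

It follows that $2^{\mathrm{poly}(\ell,k)}$ digits suffice to follow $u_0,\dots,u_{n_0}$ within $\Delta/10$. Stop when the computed residual has norm at most $2\Delta$. This happens no later than $n_0$, and the true residual then has norm at most $3\Delta$. □

We turn to the lower bounds. Fix a Turing machine, encoded as in Lemma 3. Constants in $O(\cdot)$ may depend on the machine and on the fixed parameters, but never on the configuration.

### 3.1 A processor driven by external signals

A *register* is a pair $a=(a^+,a^-)\in\mathbb R^m_+\times\mathbb R^m_+$. Its *content* is $[a]=(a^+-a^-)/2$, and its *levels* are the entries of $(a^++a^-)/2$.

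The state $y\ge0$ of the processor consists of *memory* and *gates*. The memory comprises two registers $a,b$ and an output coordinate $o$. We specify a skew-symmetric matrix $M_0$ by listing the *forces* on the gates, that is, the corresponding entries of $-M_0y$:

$$\begin{array}{ll}
\text{on a scalar } g: & \epsilon([a]^{(1)}-o),\\[2pt]
\text{on registers } w_j^\pm: & \epsilon\langle\phi_j,[a]\rangle\mathbf 1\pm(\epsilon F_j[a]-\epsilon'[b]),\\[2pt]
\text{on scalars } k_\downarrow,\ k_\uparrow: & \epsilon\langle\mathbf 1,a\rangle,\quad-\epsilon\langle\mathbf 1,a\rangle,\\[2pt]
\text{on a register } r^\pm: & \pm\delta[b].
\end{array}$$

We attach a second copy of the gates $w_j,k_\downarrow,k_\uparrow,r$, with $a$ and $b$ exchanged and with $\epsilon'$ replaced by $G\epsilon'$. Here $G\in(0,1]$ is a rational parameter.

There are no entries between memory coordinates, so skew-symmetry determines the forces on the memory. In particular, $g$ exerts the force $\epsilon g$ on $o$. The gates $w_j$ and $r$ exert $\pm\epsilon'[w_j]$ and $\mp\delta[r]$ on $b^\pm$. The gates $k_\downarrow,k_\uparrow$ exert $\epsilon(k_\uparrow-k_\downarrow)$ on every coordinate of $a$.

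Let $V$ be the space of vectors that vanish on the memory and have equal halves in every gate register. For *signals* $c_n\in V$ and *errors* $\xi_n,\tilde\xi_n\in V$, consider

$$\begin{aligned}\tilde y_n&=(y_n-M_0y_n-c_n-\xi_n)_+,\\ y_{n+1}&=\big(y_n-\tau_n(M_0\tilde y_n+c_{n+1}+\tilde\xi_n)\big)_+ .\end{aligned} \tag{3.2}$$

Tildes will always denote predictions. Given $B>0$, a *rest state for* $\sigma x$ is a state in which the gates and $o$ vanish, $[a]=\sigma x$, $[b]=0$, and the levels of $a$ and $b$ lie in $[B,3B]$.

**Lemma 6.** *There are rational constants $\epsilon,\epsilon',\delta,B,\eta_0$, an integer $W$, and rational signals $c_n\in V$, all independent of $G$, with the following properties. We have $\|M_0\|\le\theta/4$, and $c_n$ equals a fixed vector $\bar c\ge0$ unless $0<n<W$.*

*Start (3.2) at a time $n\le0$ from a rest state for $\sigma x$, where $x\in X$. Suppose that $|\sigma-1|$, $|\tau_n-\tau|$, $\|\xi_n\|$ and $\|\tilde\xi_n\|$ are at most $\eta_0$. Then $y_n=\tilde y_n$ is constant for $n\le0$, and:*

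(i) *if $x$ is accepting, then $y_1,\tilde y_1=O(1)$ and $\tilde g_1\ge\epsilon/4$;*

(ii) *otherwise, all states and predictions are $O(1)$ and have $g=o=0$. For $n\ge W$, the point $y_n=\tilde y_n$ is a fixed rest state for $\sigma^+x''$, with levels in $[3B/2,5B/2]$, where*
$$\sigma^+=G\sigma\Big(1+O\big(\max_{0\le n<W}|\tau_n-\tau|\big)\Big). \tag{3.3}$$

In case (i) we say that $g$ *fires*, and we follow the run no further. In case (ii), the content is an **exact** scalar multiple of the second successor $x''$, despite the errors.

*Proof.* Choose $\epsilon>0$ so small that $\|M_0\|\le\theta/4$ whenever $|\epsilon'|\le\epsilon$ and $0<\delta\le\epsilon$.

We first treat the ideal case, in which $\sigma=1$, $\tau_n=\tau$ and there are no errors. For the moment we allow the signal $+\infty$. A gate with this signal at time $n$ vanishes in both $y_n$ and $\tilde y_n$. Every gate has the signal $+\infty$ unless another value is specified.

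The program is a succession of operations. Each begins and ends at a time when all gate signals are $+\infty$, and within each we count time from $0$.

A *pulse of height $c$* gives a gate the signal $-c$ at time $1$ only. The memory is then the same in $y_0,\tilde y_0$ and $y_1$. If it exerts the force $f$ on the pulsed coordinate, that coordinate takes the values
$$\tau(f+c)_+\ \text{ in } y_1,\qquad(1+\tau)(f+c)_+\ \text{ in }\tilde y_1,\qquad0\ \text{ in } y_2. \tag{3.4}$$
The middle value acts on the memory in the correction that produces $y_2$.

*Test.* Pulse $g$ with height $-\epsilon/2$. If $x$ is accepting, then $\tilde g_1=(1+\tau)\epsilon/2$. Otherwise nothing moves.

*Transfer.* Pulse all the $w_j$ with height $0$. By Lemma 3, all coordinates of the matching register $w_j$ become positive, while the other registers $w_j$ stay zero. By (3.4), the new content of $b$ is
$$[b]=\tau(1+\tau)\epsilon\epsilon'x'. \tag{3.5}$$
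The register $a$ is disturbed but remains bounded.

*Erasure.* Pulse $k_\downarrow$ with a height so large that all coordinates of $a$ become zero. Then pulse $k_\uparrow$ with height $2B/(\tau(1+\tau)\epsilon)$. All coordinates of $a$ become equal to $2B$.

*Amplification.* For integers $K,K'\ge1$, put
$$l_0=0,\qquad l_n=6^{K+1-n}B\ \ (1\le n\le K+1),\qquad l_n=B\ \ (K+2\le n\le K+K'+1).$$
For $1\le n\le K+K'+1$, give every coordinate of $r$ the signal $h(l_{n-1}-l_n)$. If $B$ is large, the levels of $r$ at time $n$ equal $l_n$, and
$$\tilde r_n^\pm=\big((l_n+h(l_n-l_{n-1}))\mathbf 1\pm([r_n]+\delta[b_n])\big)_+ .$$
The number $l_n+h(l_n-l_{n-1})$ is at most $-B$ for $2\le n\le K+1$, and at least $B$ for the other indices $n\ge1$. Thus $\tilde r_n=0$ for $n=0$ and for $2\le n\le K+1$, while $\tilde r_n>0$ in the other steps.

In these two cases, a step multiplies the pair $([b],[r])$ by
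$$E_0=\begin{pmatrix}1&0\\\tau\delta&1-\tau\delta^2\end{pmatrix}\quad\text{or}\quad E_1=\begin{pmatrix}1-\tau\delta^2&-\tau\delta\\\tau\delta&1-\tau\delta^2\end{pmatrix},$$
respectively. The last correction also sets $r$ to zero. Hence the operation multiplies $[b]$ by the upper left entry $\Gamma$ of $E_1^{K'}E_0^KE_1E_0$.

Take $K=\lceil3\epsilon^{-2}/(\tau\delta)\rceil$ and $K'=\lceil\pi/(2\tau\delta)\rceil$. As $\delta\to0$, the product tends to
$$\begin{pmatrix}0&-1\\1&0\end{pmatrix}\begin{pmatrix}1&0\\3\epsilon^{-2}&1\end{pmatrix}.$$
Fix a rational $\delta\le\epsilon$ with $|\Gamma|\ge2\epsilon^{-2}$, and set $\epsilon'=1/(\tau(1+\tau)\epsilon\Gamma)$. Then $|\epsilon'|\le\epsilon$, and (3.5) shows that the final content of $b$ is $x'$.

Now repeat the last three operations with the second copy of the gates. The result is $[a]=Gx''$ and $[b]=0$. Let $W$ be the total duration.

The contents computed above do not depend on $B$. Choose $B\ge3$ larger than twice the absolute values of all their entries, including those of $[r]+\delta[b]$ and $[b]-\delta[r]$. This justifies the positivity used in the transfers and amplifications. Next choose the heights for the two gates $k_\downarrow$. The whole run is now bounded uniformly in $x$, in $G$ and in the initial levels. We can therefore replace $+\infty$ by one sufficiently large number, which defines $\bar c$.

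It remains to allow perturbations. Every strict sign used above holds with a uniform margin. A run of $W$ steps is a Lipschitz function of $\sigma$, the stepsizes and the errors, so these signs persist when $\eta_0$ is small.

In a positive gate register the errors are equal in the two halves, and so they cancel in the content. During an erasure, all coordinates of the register become exactly zero and then receive the same increment, so its content is exactly zero. In (3.5) and in $E_0,E_1$, each occurrence of $\tau$ is merely replaced by the appropriate $\tau_n$. This proves (3.3). The final levels are $2B+O(\eta_0)$. Before time $0$ and after time $W$, the signal $\bar c$ keeps all gates at zero, and the memory does not move. □

### 3.2 Producing the signals

Since $h=1$ or $h\notin\mathbb Z$, there is a continuous piecewise linear function $\psi:\mathbb R\to V$ with
$$\psi(n)=c_n,\qquad\psi(n+h)=c_{n+1}\qquad(n\in\mathbb Z),$$
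obtained by interpolation. The function $\psi-\bar c$ has compact support. Hence, for finitely many rational $t_i$ and rational $\chi_i\in V$,
$$\psi(t)=\bar c+\sum_i(t_i-t)_+\chi_i,\qquad\sum_i\chi_i=\sum_it_i\chi_i=0. \tag{3.6}$$

Each corner in (3.6) will be produced by a coordinate that hits zero once in every revolution of a slow rotation. Let $p$ be a large multiple of $4$, let $0<\kappa\le100/p^2$, and put
$$\mu=-\kappa+\frac{2\pi\mathrm i}{p},\qquad\hat Z_n=(e^{-\kappa n},e^{\mu n})\in\mathbb R\times\mathbb C=\mathbb R^3,\qquad Q=\frac{3p}4,$$
$$\Phi(t)=pe^{-\kappa t}\Big(\frac18\cos\frac{2\pi t}p-\frac1{4\pi}\sin\frac{2\pi t}p\Big)-\frac{1-e^{-\kappa t}}{2\kappa}.$$
We have
$$\Phi(t+1)-\Phi(t)=-\frac{1-e^{-\kappa}}{2\kappa}e^{-\kappa t}+\operatorname{Re}\Big(p(e^\mu-1)\Big(\frac18+\frac{\mathrm i}{4\pi}\Big)e^{\mu t}\Big).$$
Rounding the coefficients gives rational linear forms $D_i$ on $\mathbb R^3$, with bounded coefficients of length $O(\log p)$, such that
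$$\tau D_i(\hat Z_n)=\Phi(n+1-Q-t_i)-\Phi(n-Q-t_i)+O(p^{-2})\qquad(0\le n\le p). \tag{3.7}$$
Moreover, $D_i(1,0)=-h/2+O(1/p)$.

Add a nonnegative *trigger* $s_i$ for each $i$. For a constant $\Lambda$, the enlarged state is $Y=(y,(\Lambda s_i)_i)$. For an *input* $Z=(z,\zeta)\in\mathbb R\times\mathbb C$, define matrices $M_1$ and $C$ by
$$M_1Y+CZ=\Big(M_0y+z\bar c+\sum_is_i\chi_i,\ \big(-\Lambda^{-1}\langle\chi_i,y\rangle-\Lambda D_i(Z)\big)_i\Big).$$
The matrix $M_1$ is skew-symmetric. Consider the recursion
$$\tilde Y_n=(Y_n-M_1Y_n-CZ_n)_+,\qquad Y_{n+1}=\big(Y_n-\tau_n(M_1\tilde Y_n+C\tilde Z_n)\big)_+ . \tag{3.8}$$
From now on, a rest state is also required to have all triggers equal to zero.

**Lemma 7.** *There are positive rational constants $\Lambda,\eta,p_0$, independent of $G$ and $\kappa$, such that $\|M_1\|\le\theta/2$ and the following holds for $p\ge p_0$. Let $Y_0$ be a rest state for $\sigma x$, where $x\in X$ and $|\sigma-1|\le\eta$. Suppose that, for some $\sigma'$ with $|\sigma'-1|\le\eta$ and all $0\le n<p$,*
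$$\|Z_n-\sigma'\hat Z_n\|\le\eta,\qquad\|\tilde Z_n-\sigma'\hat Z_n\|\le\frac\eta p,\qquad|\tau_n-\tau|\le\frac\eta p. \tag{3.9}$$

(i) *The processor behaves as in Lemma 6, with time shifted by $Q$. Up to a possible firing of $g$, we have $Y_n,\tilde Y_n=O(p)$. If $x$ is not accepting, then $Y_p$ is a rest state for $\sigma^+x''$.*

(ii) *We have $C(1,0)\ge0$. If $\|Z-(1,1)\|\le\eta$, then $M_1Y_0+CZ$ vanishes on the memory and is nonnegative elsewhere.*

We call a prediction or a correction a *half-step*. Lemmas 6 and 7 apply up to any half-step up to which their hypotheses hold, since later data can be replaced by their ideal values. We shall use this in inductions.

*Proof.* We first study $\Phi$ on $[-7p/8,3p/8]$. On this interval,
$$\Phi'(t)=f(t/p)+O(1/p),\qquad p\Phi''(t)=f'(t/p)+O(1/p),$$
where $f(t)=-\cos\pi t\,(\cos\pi t+\frac\pi2\sin\pi t)$. On $[-7/8,3/8]$, the function $f$ has exactly two zeros, both simple: one at $-1/2$ and one in $(-1/2,0)$. It is positive between them and negative elsewhere, and $f(0)=-1$. Furthermore,
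$$\Phi(-p/2)=-\frac p8e^{\kappa p/2}+\frac{e^{\kappa p/2}-1}{2\kappa}=\frac p8+O(1/p)=\Phi(0)+O(1/p),$$
because the terms $\mp\kappa p^2/16$ cancel.

Thus $\Phi$ decreases to a local minimum at $t_-=-p/2+O(1)$, with value $\Phi(0)+O(1/p)$. It then rises and falls, and returns to that value at a time $t_+=O(1/p)$, where $\Phi'(t_+)=-1+O(1/p)$. After $t_+$ it keeps decreasing.

Put $S(t)=\Phi(t)-\min_{-7p/8\le t'\le t}\Phi(t')$. Then $S=\Phi-\Phi(t_-)$ on $[t_-,t_+]$, and $S=0$ elsewhere. The function $S(t)-|\Phi'(t_+)|(t_+-t)_+$ has an $O(1/p)$-Lipschitz derivative. Taylor's formula and the two cancellations in (3.6) give
$$\bar c+\sum_iS(t-t_i)\chi_i=\psi(t)+O(1/p)\qquad(-Q\le t\le p/4+2). \tag{3.10}$$
We also have
$$\begin{aligned}S(t+h)&=\max\Big\{S(t)+\Phi(t+h)-\Phi(t),\ \max_{t\le t'\le t+h}\big(\Phi(t+h)-\Phi(t')\big)\Big\}\\&=\big(S(t)+h\Phi'(t)\big)_++O(1/p).\end{aligned} \tag{3.11}$$

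Consider the ideal recursion
$$\hat s_{i,0}=0,\qquad\hat s_{i,n+1}=\big(\hat s_{i,n}+\Phi(n+1-Q-t_i)-\Phi(n-Q-t_i)\big)_+ .$$
Its solution is $\Phi(n-Q-t_i)-\min_{0\le k\le n}\Phi(k-Q-t_i)$. Since $\Phi'(t_-)=0$ and $\Phi''=O(1/p)$, this equals $S(n-Q-t_i)+O(1/p)$.

The actual triggers satisfy
$$\begin{aligned}\tilde s_{i,n}&=\big(s_{i,n}+D_i(Z_n)+\Lambda^{-2}\langle\chi_i,y_n\rangle\big)_+,\\ s_{i,n+1}&=\big(s_{i,n}+\tau_nD_i(\tilde Z_n)+\tau_n\Lambda^{-2}\langle\chi_i,\tilde y_n\rangle\big)_+ .\end{aligned}$$
Put $E=\eta+\Lambda^{-2}+p^{-1}$, and assume inductively that Lemma 6 applies up to the current half-step. Since $\chi_i$ vanishes on the memory, the terms containing $\chi_i$ are nonzero in at most $W$ steps, and each is $O(\Lambda^{-2})$.

By (3.7) and (3.9), the actual increments differ from $\sigma'$ times the ideal ones by amounts whose absolute values sum to $O(E)$. The positive part is nonexpansive. Using (3.11) for the prediction, we obtain
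$$s_{i,n}=\sigma'S(n-Q-t_i)+O(E),\qquad\tilde s_{i,n}=\sigma'S(n+h-Q-t_i)+O(E).$$
The constants here do not depend on $\Lambda,\eta$ or $p$.

By (3.10), the processor receives the signal $c_{n-Q}+O(E)$ in the prediction and $c_{n-Q+1}+O(E)$ in the correction. The errors belong to $V$. They are below $\eta_0$ if $\Lambda,p_0$ are large and $\eta\le\eta_0$ is small, which completes the induction. A large $\Lambda$ also ensures $\|M_1\|\le\theta/2$.

We have $S=O(p)$. Also, $s_{i,p-1}=O(E)$, and the last increment is $f(1/4)+O(E)<-1$. Hence $s_{i,p}=0$, and (i) follows.

For (ii), use $\bar c\ge0$, $D_i(1,0)<0$ and $D_i(1,1)=hf(-3/4)+O(1/p)<0$. The assertion on the processor follows from its behavior at rest in Lemma 6. □

### 3.3 The main theorems

Let **LIMIT** be the following problem. The input is a rational triple $(M,q,u_0)$, where $M$ is monotone, $\lambda\|M\|\le\theta$, $u_0\ge0$, and the LCP is solvable. It is promised that the limit of Algorithm 1 on $\mathbb R^N_+$ satisfies either $u_\infty^{(1)}=0$ or $u_\infty^{(1)}\ge1$. The task is to decide which case holds.

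**Theorem 1.** *Fix a rational $\lambda>0$, a number $\theta\in(0,1)$, and either rule (R1) or rule (R2) with $\gamma\min\{\beta,1\}>1/2$. Then LIMIT is EXPTIME-complete.*

*There is a fixed dimension $N$ in which LIMIT is EXPTIME-hard for skew-symmetric matrices. For some $c>0$, every deterministic algorithm for this special case takes more than $2^{c\ell}$ steps on infinitely many inputs, where $\ell$ is the input length.*

*Proof.* The upper bound is Lemma 5. For hardness, fix a machine that decides the language of Lemma 2, and take $G=1$. Given a word of length $\ell_0$, choose a sufficiently large power of two $T=2^{O(\ell_0)}$ that exceeds the running time. Put
$$p=T^3,\qquad n^*=Tp\le p^2 .$$

*The instance.* Let $\omega_*$ be the small positive number for which $1-\tau\omega_*^2+\mathrm i\tau\omega_*$ has argument $2\pi/p$. Define $\kappa$ by
$$1-\tau\omega_*^2+\mathrm i\tau\omega_*=e^{-\kappa+2\pi\mathrm i/p}=e^\mu .$$
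Then $\omega_*=O(1/p)$ and $p^2\kappa\to2\pi^2(2-\tau)/\tau\in(0,100)$ as $p\to\infty$. Choose rationals $\omega,\hat\kappa$ of length $O(\log p)$ within $p^{-5}$ of $\omega_*,\kappa$.

We add a free complex coordinate $\zeta$ and two nonnegative *timers* $\nu_1,\nu_2$, and set
$$u=(Y,\ p^3\zeta,\ p^7\nu_1,\ p^7\nu_2),\qquad z=1-\hat\kappa\Big(n^*+\frac72-\frac{\nu_1+\nu_2}2\Big).$$
Write $C(z,\zeta)=C_1z+C_2\zeta$, and let $\mathbf e_g$ be the unit vector of the gate $g$. Define
$$\mathcal Au=\begin{pmatrix}M_1Y+C_1z+C_2\zeta+p^4(1+\nu_1-\nu_2)\mathbf e_g\\[2pt]-\mathrm i\omega p^3\zeta-p^{-3}C_2^{\top}Y\\[2pt]p^7h-p^{-7}\big(\tfrac{\hat\kappa}2C_1^{\top}Y+p^4g\big)\\[2pt]p^7h-p^{-7}\big(\tfrac{\hat\kappa}2C_1^{\top}Y-p^4g\big)\end{pmatrix}. \tag{3.12}$$
The linear part $M$ is skew-symmetric, and $\|M\|\le\theta$ for large $p$. At $u=0$ we have $z>0$. By Lemma 7(ii), the vector $q=\mathcal A0$ is nonnegative, and it vanishes on the free coordinates. Hence $0$ is a solution.

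Start with $\zeta_0=1/(1+\mathrm i\omega)$ and $(\nu_1,\nu_2)=(n^*+3,n^*+4)$. Let $Y_0$ be the rest state for the initial code, with $\sigma=1$ and all levels equal to $2B$.

*The first $n^*$ steps.* We show by induction over half-steps that Lemma 7 applies in each period of length $p$, up to a possible firing of $g$. In all earlier half-steps, $\mathcal A$ was evaluated at points with $Y=O(p)$, $\zeta=O(1)$ and $g=0$. The timers have therefore received equal increments. So $\nu_2-\nu_1=1$, and the last term in the first row of (3.12) vanishes.

A prediction lowers each timer by $h+O(p^{-14})$, which gives $\|e_n\|\ge p^7/2$. The timer components of $e_n$ are $O(p^7)$, the timer columns of $M$ are $O(p^{-3})$, and the other components of $e_n$ are $O(p^3)$. Thus $\|Me_n\|=O(p^4)$, and Lemma 4(ii) yields
$$\tau_n=\tau+O(p^{-6}). \tag{3.13}$$
It follows that $\nu_{1,n}=n^*+3-n+O(p^{-4})$, so no timer reaches zero in this phase. Moreover,
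$$z_n,\ \tilde z_n=1-\kappa n+O(p^{-2})=e^{-\kappa n}+O(T^2p^{-2}).$$
The second row of (3.12) gives
$$\tilde\zeta_n=(1+\mathrm i\omega)\zeta_n+O(p^{-5}),\qquad\zeta_{n+1}=e^\mu\zeta_n+O(p^{-5}).$$
Since $|e^\mu|<1$ and $n\le p^2$, we get $\tilde\zeta_n=e^{\mu n}+O(p^{-3})$ and $\zeta_n=e^{\mu n}+O(1/p)$.

Now $T^2p^{-2}=1/(Tp)$. For large $T$, condition (3.9) therefore holds in period $k$, with $\sigma'=e^{-\kappa kp}=1-O(T/p)$. By (3.3) and (3.13), the scale $\sigma$ of the content remains $1+O(Tp^{-6})$. This completes the induction. Each period tests the current configuration and, if it is not accepting, advances the machine by two steps.

*Accepted words.* The gate $g$ fires in one of the $T$ periods. At all times,
$$o_{n+1}=o_n+\tau_n\epsilon\tilde g_n\ge o_n. \tag{3.14}$$
Since $\tau_n\ge\tau/2>1/4$, the limit satisfies $o_\infty\ge\epsilon^2/16$.

*Rejected words.* In this case $Y_{n^*}$ is a rest state. We claim that $Y$ stays there for the next $15$ steps. As long as it does, the input is $(1,1)+O(T/p)$, and the timers receive equal increments before projection. Thus $\nu_2-\nu_1\le1$, and the extra term on $g$ in (3.12) is nonnegative. Lemma 7(ii) then proves the claim.

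Each of these steps lowers a timer by at least $1/3$ or sets it to zero. At time $n_1=n^*+15$, both timers therefore vanish, and $\|u_{n_1}\|=O(p^3)$.

Applying (3.1) with $u^*=0$ gives $u_n,v_n=O(p^3)$ for all $n\ge n_1$. The $g$-component of $q$ is at least $p^4$. Hence the $g$-components of $\mathcal Au_n$ and $\mathcal Av_n$ are positive from then on. The gate $g$ remains zero, and $o_\infty=0$.

*Normalization.* By (3.1), all iterates and predictions have norm at most $2\|u_0\|$. Translate the two free real coordinates by an integer slightly larger than this bound. Requiring them to be nonnegative then does not change the run. Multiply $q$ and $u_0$ by $16/\epsilon^2$, and list $o$ first. This gives an instance of LIMIT.

Its dimension does not depend on the word. Its length is $O(\ell_0+\log p)=O(\ell_0)$. It is computable in polynomial time, since only $O(\log p)$ digits of finitely many elementary function values are needed. This proves hardness. Finally, an algorithm with running time $O(2^{c\ell})$ for a sufficiently small $c$ would decide the language of Lemma 2 in time $O(2^{\ell_0})$, which is impossible. □

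The bilevel description in [10] thus has no efficient affine counterpart for Algorithm 1.

**Corollary 1.** *Under the assumptions of Theorem 1, no polynomial-time algorithm assigns to every skew-symmetric instance $(M,q,u_0)$ a rational affine strongly monotone operator $\mathcal F$ such that $u_\infty\in VI(\mathcal F,VI(\mathcal A,\mathbb R^N_+))$.*

*Proof.* For skew-symmetric $M$, the solution set is the polyhedron
$$\{u\ge0:\ Mu+q\ge0,\ \langle q,u\rangle\le0\}.$$
The Karush–Kuhn–Tucker system of the variational inequality for $\mathcal F$ on this polyhedron is a monotone LCP. It can be solved in polynomial time [12, 14]. Its primal solution is unique and would equal $u_\infty$, contradicting Theorem 1. □

If the matrix is only required to be monotone, the simulation can continue forever.

**Theorem 2.** *Fix a rational $\lambda>0$ and $\theta\in(0,1)$. There are a dimension $N$ and a monotone matrix $M$ with real algebraic entries and $\lambda\|M\|\le\theta$ that have the following property. For $\mathcal Au=Mu$ and $\Omega=\mathbb R_+^{N-3}\times\mathbb R^3$, it is undecidable whether the extragradient method, started at a given rational point of $\Omega$, converges to $0$.*

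*Proof.* Use a universal Turing machine and $\tau=1$. Fix a large multiple $p$ of $4$, and put
$$e^{-\kappa}=1-30/p^2,\qquad G=e^{-\kappa p}\in\mathbb Q\cap[5/6,1).$$
Let $a_0\in\mathbb R$ and $a_1\in\mathbb C$ be the roots near zero of
$$1-a_0+a_0^2=e^{-\kappa},\qquad1-a_1+a_1^2=e^\mu .$$
They are algebraic. Since $a_1=-\mu+\mu^2/2+O(p^{-3})$, we have
$$\operatorname{Re}a_1=(30-2\pi^2)p^{-2}+O(p^{-3})\ge p^{-2}.$$
Likewise $a_0\ge p^{-2}$. Set $A_0(z,\zeta)=(a_0z,a_1\zeta)$. For $u=(Y,p^3Z)$, define
$$Mu=\big(M_1Y+C(Z+p^{-4}C^{\top}Y),\ p^3A_0Z\big).$$
Then $\|M\|\le\theta$ for large $p$, and
$$\langle Mu,u\rangle\ge\langle Z,C^{\top}Y\rangle+p^{-4}\|C^{\top}Y\|^2+p^4\|Z\|^2\ge0 .$$

Choose a rational $Z_0$ such that $(I-A_0)Z_0$ is within $p^{-2}$ of $(1,1)$. Let $Y_0$ be a rational rest state for the initial code $x$, with $\sigma=1$. The component $Z$ evolves independently of $Y$, and
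$$Z_n=\hat Z_n+O(1/p),\qquad\tilde Z_n=\hat Z_n+O(p^{-2}),\qquad Z_p=GZ_0 .$$
As long as $Y=O(p)$, the additional input $p^{-4}C^{\top}Y$ is $O(p^{-3})$. By induction over half-steps, Lemma 7 applies with $\sigma'=1$.

If $x$ is accepting, then $g$ fires. Otherwise (3.3) gives $\sigma^+=G$ exactly, so $u_p/G$ is a starting point of the same form for $x''$. The iteration map is positively homogeneous, and hence this argument can be repeated indefinitely.

If the machine never accepts, then $u_{kp}=O(G^k)$ and the limit is $0$. If it accepts, then $g$ fires at some positive scale, and (3.14) gives $o_\infty>0$. Acceptance by a universal machine is undecidable. □

In Theorem 2, the point $0$ is the minimum-norm solution, which is the limit of the method of [10] with $\mathcal F=I$. It is therefore undecidable whether that method and the extragradient method have the same limit.

*Remark 1.* The lower bounds also hold if the prediction stepsize is chosen by the Armijo rule of [10], with first trial stepsize $\lambda$. Choose $\theta$ below the acceptance constant of that rule. The first trial is then always accepted.

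## 4 Illustrations

*Example 1 [Linear programs and zero-sum games].* Let $M$ be skew-symmetric. The linear program
$$\min\{\langle q,x\rangle:\ Mx+q\ge0,\ x\ge0\}$$
has the Lagrangian $\langle q,x\rangle-\langle y,Mx+q\rangle$ on $\mathbb R^N_+\times\mathbb R^N_+$. Its saddle operator is $(x,y)\mapsto(My+q,Mx+q)$. Started at $(u_0,u_0)$, Algorithm 1 generates $(u_n,u_n)$. Theorem 1 therefore holds for linear programs with a fixed number of variables and constraints.

The runs are bounded by $2^{O(\ell)}$, so they can be rescaled to lie in the unit cube without touching its upper faces. Hence, for bi-affine zero-sum games on unit cubes of fixed dimension, computing $O(\ell)$ binary digits of the selected equilibrium is EXPTIME-hard. We make no claim about constant accuracy on the unit cube.

*Example 2 [The proximal point method].* With $\lambda=1$, this method is $u_{n+1}=P_\Omega(u_n-\mathcal Au_{n+1})$. It satisfies the first inequality in (3.1) with $c_0=1$ and with $e_n$ replaced by $u_n-u_{n+1}$. The residual at $u_{n+1}$ has norm at most $\|u_n-u_{n+1}\|$. The iteration bound in the proof of Lemma 5 therefore applies to it.

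Each step is the fixed point of a $\theta$-contraction, and so can be approximated in polynomial time. The iteration map is nonexpansive, so rounding errors only add up and polynomially many digits suffice. Thus the limit on a solvable rational monotone LCP can be approximated in polynomial space. Unless PSPACE equals EXPTIME, the extragradient limit is strictly harder to predict than the proximal point limit.

## 5 Conclusions

We have determined the complexity of the solution selected in exact arithmetic, on monotone LCPs, by the extragradient method and by the projection and contraction method with a rational relaxation factor in $(1/2,2)$. The problem is EXPTIME-complete, and it is already hard for linear programs of fixed size. On the same instances, the solution selected by the regularization of [10] with a rational affine upper-level operator is computable in polynomial time. The corresponding question for half-space projections remains open, as does Theorem 2 with a rational matrix.

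## References

[1] G.P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. In *ACM Conference on Economics and Computation*, 2023.

[2] X. Cai, G. Gu and B. He. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. *Computational Optimization and Applications*, **57**:339–363, 2014.

[3] V. Chatziafratis, T. Roughgarden and J.R. Wang. On the computational power of online gradient descent. In *Conference on Learning Theory*, 2019. arXiv:1807.01280.

[4] A. Dauber, M. Feder, T. Koren and R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. arXiv:2003.06152, 2020.

[5] J. Fearnley and R. Savani. The complexity of the simplex method. In *ACM Symposium on Theory of Computing*, 2015.

[6] P.W. Goldberg, C.H. Papadimitriou and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Transactions on Economics and Computation*, **1**(2), 2013.

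[7] E. Gorbunov, N. Loizou and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In *International Conference on Artificial Intelligence and Statistics*, 2022.

[8] J. Hartmanis and R.E. Stearns. On the computational complexity of algorithms. *Transactions of the American Mathematical Society*, **117**:285–306, 1965.

[9] B.S. He. A class of projection and contraction methods for monotone variational inequalities. *Applied Mathematics and Optimization*, **35**:69–76, 1997.

[10] D.V. Hieu, L.D. Muu and P.K. Quy. Strong convergence of multi-parameter projection methods for variational inequality problems. *Mathematical Modelling and Analysis*, **27**(2):242–262, 2022.

[11] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, **132**:113–128, 1994.

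[12] M. Kojima, S. Mizuno and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, **44**:1–26, 1989.

[13] G.M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, **12**:747–756, 1976.

[14] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan. The polynomial solvability of convex quadratic programming. *USS Computational Mathematics and Mathematical Physics*, **20**(5):223–228, 1980.

[15] J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono and J. Ziani. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560, 2026.

[16] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, **64**:2354–2357, 1990.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

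[18] H.T. Siegelmann and E.D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, **50**:132–150, 1995.

[19] D.F. Sun. A class of iterative methods for solving nonlinear projection equations. *Journal of Optimization Theory and Applications*, **91**:123–140, 1996.

[20] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, **60**:237–252, 1995.
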